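\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mb}{\mathbf}
\newcommand{\B}{\mathcal B}
\newcommand{\F}{\mathcal F}

\title{A Short Convergence Proof for Vector-Valued\\ Gaussian Belief Propagation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the main theorem of Du, Ma, Wu, Kar, and Moura on Gaussian belief propagation (BP) in distributed linear Gaussian models: from every positive semidefinite initialization, the message information matrices tend exponentially fast to one positive definite limit. The theorem is proved here by iterating a single matrix inequality, which uses only the fact that inversion reverses the positive definite order. Existence, uniqueness, convergence, and the rate all follow from the same estimate. The error bound is explicit, holds at every iteration, and does not depend on the initialization. Short proofs are also given for the spectral radius criterion for the message means and for convergence on graphs with a single loop. Finally, an example shows that the spectral radius criterion, although sufficient for convergence of the belief means, is not necessary for it.
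\end{abstract}

\section{Introduction}

Gaussian belief propagation (BP) lets each agent of a network estimate its own unknown vector by exchanging messages with its neighbors. When the messages converge, the estimates are the exact posterior means \citep{WF}. On a graph with loops they need not converge, and the classical sufficient conditions, such as walk-summability \citep{MJW}, concern scalar variables with pairwise interactions.

\citet{Du} analyze linear Gaussian models with vector variables and interactions of any order. Their main result, on which their study of the means also rests, is that the message information matrices always converge. It has three parts, Theorems 5, 6, and 11 of the arXiv version, whose numbering we follow. The update has a unique positive definite (p.d.) fixed point; every positive semidefinite (p.s.d.) initialization converges to it; and any neighborhood of it is approached at an exponential rate.\footnote{The arXiv version calls the rate ``doubly exponential'' and the journal abstract calls it ``exponential.'' Remark~\ref{rem:rate} recovers the bound to which the first phrase refers, and shows that the decay is in general no faster than exponential.} The proof uses Brouwer's theorem for existence, an extremal scaling argument for uniqueness, two monotone sequences for convergence, and the part (Birkhoff) metric for the rate. Later rate estimates, by \citet{Marelli} for pairwise models and by \citet{Cheng}, compare the iterates with a limit whose existence is established separately.

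This paper compares two arbitrary runs of the algorithm with each other. If $\F$ denotes the update of the information matrices, we show that there is an explicit $c<1$ such that
\[
\mb Y\succeq(1-t)\mb X
\quad\Longrightarrow\quad
\F(\mb Y)\succeq(1-ct)\F(\mb X),
\qquad 0\le t\le 1 .
\]
At $t=1$ the hypothesis holds for every p.s.d.\ pair. Any two runs therefore agree to within a factor $1-c^\ell$ after $\ell$ iterations, and the whole theorem follows. The gain $c$ is of the kind used by \citet{Marelli}, and the recursion $t\mapsto ct$ is familiar from the theory of concave operators \citep{YDu}. Our contribution is a direct proof of the inequality on the whole p.s.d.\ cone, which makes all the other steps unnecessary.

Section~\ref{sec:model} recalls the model and the algorithm. Section~\ref{sec:info} contains the complete proof of the main theorem. Sections~\ref{sec:mean} and~\ref{sec:belief}, which that proof does not use, derive the consequences for the means and the beliefs. Section~\ref{sec:rel} compares the argument with earlier ones, and Section~\ref{sec:conc} concludes.

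\textit{Notation}: For symmetric matrices, $\mb X\succeq\mb Y$ ($\mb X\succ\mb Y$) says that $\mb X-\mb Y$ is p.s.d.\ (p.d.). We write $\|\cdot\|$ for the Euclidean or spectral norm and $\rho(\cdot)$ for the spectral radius. The order $\succeq$ is preserved by sums and by congruences $\mb X\mapsto\mb A^T\mb X\mb A$. For $\mb X,\mb Y\succ\mb 0$ and $\theta\ge0$,
\begin{equation}\label{inv}
\mb Y\succeq\theta\mb X
\quad\Longleftrightarrow\quad
\mb X^{-1}\succeq\theta\mb Y^{-1},
\end{equation}
since both sides say that all eigenvalues of $\mb X^{-1}\mb Y$ are at least $\theta$.

\section{Problem Statement and Vector-Valued Gaussian BP}\label{sec:model}

Each agent $n$ of a finite network has an unknown vector $\mb x_n$ and observes
\begin{equation}\label{model}
\mb y_n=\sum_{i\in\B(f_n)}\mb A_{n,i}\mb x_i+\mb z_n ,
\end{equation}
where $\B(f_n)$ consists of $n$ and its neighbors, and each $\mb A_{n,i}$ has full column rank. The vectors $\mb x_i$ and $\mb z_n$ are independent, centered, and Gaussian, with covariances $\mb W_i\succ\mb 0$ and $\mb R_n\succ\mb 0$. Stack (\ref{model}) as $\mb y=\mb A\mb x+\mb z$, and let $\mb W$ and $\mb R$ be the covariances of $\mb x$ and $\mb z$. The optimal centralized estimate is
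\begin{equation}\label{central}
\widehat{\mb x}=\left(\mb W^{-1}+\mb A^T\mb R^{-1}\mb A\right)^{-1}\mb A^T\mb R^{-1}\mb y .
\end{equation}

In the factor graph, the likelihood $f_n$ of $\mb y_n$ is joined to the variables in $\B(f_n)$, and $\B(j)$ is the set of factors joined to variable $j$. A variable sends to a factor its prior multiplied by the messages from its other factors. A factor sends to a variable its likelihood multiplied by the messages from its other variables, with those variables integrated out. Every message is Gaussian, with an information matrix $\mb J$, a mean $\mb v$, and an information vector $\mb h=\mb J\mb v$.

The algorithm of \citet{Du} starts from arbitrary $\mb J^{(0)}_{f_n\to i}\succeq\mb 0$ and $\mb v^{(0)}_{f_n\to i}$. For $\ell\ge1$, the information matrices are updated by
\begin{align}
\mb J^{(\ell)}_{j\to f_n}&=\mb W_j^{-1}+\sum_{f_k\in\B(j)\setminus f_n}\mb J^{(\ell-1)}_{f_k\to j},\label{Jv}\\
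\mb M^{(\ell)}_{n,i}&=\mb R_n+\sum_{j\in\B(f_n)\setminus i}\mb A_{n,j}\big[\mb J^{(\ell)}_{j\to f_n}\big]^{-1}\mb A_{n,j}^T,\label{M}\\
\mb J^{(\ell)}_{f_n\to i}&=\mb A_{n,i}^T\big[\mb M^{(\ell)}_{n,i}\big]^{-1}\mb A_{n,i},\label{Jf}
\end{align}
and the vectors by
\begin{align}
\mb v^{(\ell)}_{j\to f_n}&=\big[\mb J^{(\ell)}_{j\to f_n}\big]^{-1}\sum_{f_k\in\B(j)\setminus f_n}\mb h^{(\ell-1)}_{f_k\to j},\label{v}\\
\mb h^{(\ell)}_{f_n\to i}&=\mb A_{n,i}^T\big[\mb M^{(\ell)}_{n,i}\big]^{-1}\Big(\mb y_n-\sum_{j\in\B(f_n)\setminus i}\mb A_{n,j}\mb v^{(\ell)}_{j\to f_n}\Big).\label{h}
\end{align}
The belief of agent $i$ has covariance and mean
\begin{equation}\label{belief}
\mb P_i^{(\ell)}=\Big[\mb W_i^{-1}+\sum_{f_n\in\B(i)}\mb J^{(\ell)}_{f_n\to i}\Big]^{-1},
\qquad
\bm\mu_i^{(\ell)}=\mb P_i^{(\ell)}\sum_{f_n\in\B(i)}\mb h^{(\ell)}_{f_n\to i}.
\end{equation}

\section{Convergence Analysis}\label{sec:analysis}

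\subsection{Convergence of Message Information Matrices}\label{sec:info}

Let $\mb J^{(\ell)}$ be the block diagonal matrix with blocks $\mb J^{(\ell)}_{f_n\to i}$, and let $\mb X$ and $\mb Y$ range over the p.s.d.\ matrices with the same block structure. Equations (\ref{Jv})--(\ref{Jf}) read $\mb J^{(\ell)}=\F(\mb J^{(\ell-1)})$, where $\F$ has blocks
\begin{align*}
\F_{n\to i}(\mb X)&=\mb A_{n,i}^T\big[\mb R_n+\mb S_{n,i}(\mb X)\big]^{-1}\mb A_{n,i},\\
\mb S_{n,i}(\mb X)&=\sum_{j\in\B(f_n)\setminus i}\mb A_{n,j}\Big[\mb W_j^{-1}+\sum_{f_k\in\B(j)\setminus f_n}\mb X_{f_k\to j}\Big]^{-1}\mb A_{n,j}^T .
\end{align*}
Every matrix inverted here is p.d., so $\F$ is well defined and continuous. Let $\mb L=\F(\mb 0)$, which is p.d.\ by the rank assumption, and let $\mb U$ have blocks $\mb A_{n,i}^T\mb R_n^{-1}\mb A_{n,i}$. By (\ref{inv}), $\mb 0\preceq\mb S_{n,i}(\mb X)\preceq\mb S_{n,i}(\mb 0)$, and hence
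\begin{equation}\label{LU}
\mb 0\prec\mb L\preceq\F(\mb X)\preceq\mb U .
\end{equation}
Since $\mb R_n\succ\mb 0$, we can choose $s>0$ such that
\begin{equation}\label{s}
\mb S_{n,i}(\mb 0)=\sum_{j\in\B(f_n)\setminus i}\mb A_{n,j}\mb W_j\mb A_{n,j}^T\preceq s\,\mb R_n
\qquad\text{for all $n$ and $i\in\B(f_n)$.}
\end{equation}
Put $c=s/(1+s)<1$. The inequality $\mb S_{n,i}(\mb X)\preceq s\mb R_n$ rearranges to
\begin{equation}\label{share}
\mb S_{n,i}(\mb X)\preceq c\,\big[\mb R_n+\mb S_{n,i}(\mb X)\big].
\end{equation}

\begin{proposition}\label{prop:key}
If $0\le t\le1$ and $\mb Y\succeq(1-t)\mb X$, then $\F(\mb Y)\succeq(1-ct)\F(\mb X)$.
\end{proposition}

\begin{proof}
With sums over $f_k\in\B(j)\setminus f_n$, the hypothesis gives
\[
\mb W_j^{-1}+\sum\mb Y_{f_k\to j}\succeq(1-t)\Big[\mb W_j^{-1}+\sum\mb X_{f_k\to j}\Big].
\]
By (\ref{inv}), it follows that $\mb S_{n,i}(\mb X)\succeq(1-t)\mb S_{n,i}(\mb Y)$. Using (\ref{share}) for $\mb Y$,
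\[
\mb R_n+\mb S_{n,i}(\mb X)
\succeq\mb R_n+\mb S_{n,i}(\mb Y)-t\,\mb S_{n,i}(\mb Y)
\succeq(1-ct)\big[\mb R_n+\mb S_{n,i}(\mb Y)\big].
\]
Apply (\ref{inv}) again, and multiply by $\mb A_{n,i}^T$ on the left and $\mb A_{n,i}$ on the right.
\end{proof}

\begin{theorem}\label{thm:main}
The map $\F$ has exactly one p.s.d.\ fixed point $\mb J^\ast$, and $\mb J^\ast$ is positive definite. For every $\mb J^{(0)}\succeq\mb 0$ and every $\ell\ge1$,
\begin{equation}\label{rate}
\big\|\mb J^{(\ell)}-\mb J^\ast\big\|\le c^\ell\,\|\mb U\| .
\end{equation}
In particular, the error is $O(c^\ell)$ in any matrix norm, uniformly in $\mb J^{(0)}$.
\end{theorem}

\begin{proof}
Any pair $\mb X,\mb Y$ satisfies the hypothesis of Proposition~\ref{prop:key} with $t=1$. Applying the proposition $\ell$ times gives
\begin{equation}\label{two}
\F^\ell(\mb Y)\succeq(1-c^\ell)\,\F^\ell(\mb X).
\end{equation}
For $\ell\ge1$, this and (\ref{LU}) give $\F^\ell(\mb X)-\F^\ell(\mb Y)\preceq c^\ell\mb U$. The same holds with $\mb X$ and $\mb Y$ exchanged, so
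\begin{equation}\label{diam}
\big\|\F^\ell(\mb X)-\F^\ell(\mb Y)\big\|\le c^\ell\,\|\mb U\| .
\end{equation}
Taking $\mb X=\mb 0$ and $\mb Y=\F^m(\mb 0)$, with $m$ arbitrary, shows that $\F^\ell(\mb 0)$ is a Cauchy sequence. Its limit $\mb J^\ast\succeq\mb L\succ\mb 0$ is a fixed point by continuity. Taking $\mb X=\mb J^{(0)}$ and $\mb Y=\mb J^\ast$ gives (\ref{rate}). If $\mb J^{(0)}$ is itself a fixed point, (\ref{rate}) forces $\mb J^{(0)}=\mb J^\ast$.
\end{proof}

This completes the proof of the main theorem. The number $s$ bounds an interference-to-noise ratio at each agent. It can be found from local data before the algorithm is run, and the size of the network does not enter it.

\begin{remark}\label{rem:rate}
The bound that \citet{Du} call doubly exponential is a constant times $\exp(c^\ell d_0)-1$, for some $c<1$. Here $d_0$ is the part distance from $\mb J^{(0)}$ to $\mb J^\ast$, that is, the least $d\ge0$ with $e^{-d}\mb J^\ast\preceq\mb J^{(0)}\preceq e^{d}\mb J^\ast$. It is finite only when $\mb J^{(0)}\succ\mb 0$. Proposition~\ref{prop:key} gives this form too. Since $1-ct\ge(1-t)^c$, it shows that $\mb Y\succeq e^{-d}\mb X$ implies $\F(\mb Y)\succeq e^{-cd}\F(\mb X)$. Thus $e^{-c^\ell d_0}\mb J^\ast\preceq\mb J^{(\ell)}\preceq e^{c^\ell d_0}\mb J^\ast$, and
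\[
\big\|\mb J^{(\ell)}-\mb J^\ast\big\|\le\big(\exp(c^\ell d_0)-1\big)\|\mb J^\ast\|
\qquad\text{for all }\ell .
\]

This bound is of order $c^\ell$, and faster than exponential decay is false in general. Take two adjacent agents with scalar data $W_i=R_n=1$ and $A_{n,i}=\pm1$, and start from zero. All blocks of $\mb J^{(\ell)}$ equal a number $a_\ell\in[0,1)$, with $a_{\ell+1}=(1+a_\ell)/(2+a_\ell)$ and limit $a^\ast=(\sqrt5-1)/2$. Then
\[
a^\ast-a_{\ell+1}=\frac{a^\ast-a_\ell}{(2+a^\ast)(2+a_\ell)},
\qquad\text{so}\qquad a^\ast-a_\ell\ge9^{-\ell}a^\ast .
\]
\end{remark}

\subsection{Convergence of Message Mean Vectors}\label{sec:mean}

Stack the vectors $\mb v^{(\ell)}_{j\to f_n}$ into $\mb v^{(\ell)}$ and the vectors $\mb h^{(\ell)}_{f_n\to i}$ into $\mb h^{(\ell)}$. Equations (\ref{v}) and (\ref{h}) take the form
\[
\mb v^{(\ell)}=\mb D_\ell\mb h^{(\ell-1)},
\qquad
\mb h^{(\ell)}=\mb g_\ell-\mb E_\ell\mb v^{(\ell)} .
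\]
The coefficients are smooth functions of $\mb J^{(\ell-1)}$. By Theorem~\ref{thm:main}, they are within $O(c^\ell)$ of their values $\mb D,\mb g,\mb E$ at $\mb J^\ast$. Set
\[
\mb Q=\mb D\mb E,\qquad \mb T=-\mb E\mb D,
\]
so that $\rho(\mb Q)=\rho(\mb T)$. The matrix $\mb Q$ is the one introduced by \citet{Du}. With stars denoting limits, its block in row $(j,f_n)$ and column $(z,f_k)$ is
\begin{equation}\label{Q}
\big[\mb J^\ast_{j\to f_n}\big]^{-1}\mb A_{k,j}^T\big[\mb M^\ast_{k,j}\big]^{-1}\mb A_{k,z}
\end{equation}
when $f_k\in\B(j)\setminus f_n$ and $z\in\B(f_k)\setminus j$, and is zero otherwise. Their Theorem 13 treats the recursion with the coefficients replaced by their limits, which is the case $\mb J^{(0)}=\mb J^\ast$. The next lemma allows the coefficients to vary as they do in the algorithm.

\begin{lemma}\label{lem:pert}
Suppose that the powers of $\mb T$ are bounded and that $\mb I-\mb T$ is invertible, and put $\mb h^\ast=(\mb I-\mb T)^{-1}\mb g$. If a matrix $\mb Z$ satisfies $\mb Z\mb T^\ell\to\mb 0$, then $\mb Z\mb h^{(\ell)}\to\mb Z\mb h^\ast$ for every initialization.
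\end{lemma}

\begin{proof}
Use the norm $|\mb u|=\sup_{m\ge0}\|\mb T^m\mb u\|$, for which $|\mb T\mb u|\le|\mb u|$. For some constant $\kappa$, the error $\mb e_\ell=\mb h^{(\ell)}-\mb h^\ast$ satisfies
\[
\mb e_\ell=\mb T\mb e_{\ell-1}+\mb r_\ell,
\qquad |\mb r_\ell|\le\kappa c^\ell\,(1+|\mb e_{\ell-1}|).
\]
Hence $1+|\mb e_\ell|\le(1+\kappa c^\ell)(1+|\mb e_{\ell-1}|)$. The errors are therefore bounded, and $\sum_\ell|\mb r_\ell|<\infty$. By dominated convergence,
$\mb Z\mb e_\ell=\mb Z\mb T^\ell\mb e_0+\sum_{m=1}^{\ell}\mb Z\mb T^{\ell-m}\mb r_m\to\mb 0$.
\end{proof}

\begin{theorem}\label{thm:mean}
The message means $\mb v^{(\ell)}$ converge to one common limit, for all $\mb J^{(0)}\succeq\mb 0$ and all initial means, if and only if $\rho(\mb Q)<1$.
\end{theorem}

\begin{proof}
If $\rho(\mb Q)<1$, Lemma~\ref{lem:pert} with $\mb Z=\mb I$ gives $\mb h^{(\ell)}\to\mb h^\ast$, so $\mb v^{(\ell)}\to\mb D\mb h^\ast$. Conversely, take $\mb J^{(0)}=\mb J^\ast$. The coefficients are then constant, and $\mb h^{(0)}$ is arbitrary because $\mb J^\ast\succ\mb 0$. Changing $\mb h^{(0)}$ by $\mb u$ changes $\mb v^{(\ell)}$ by $\mb D\mb T^{\ell-1}\mb u$. A common limit forces $\mb D\mb T^{\ell-1}\to\mb 0$. Multiplying by $-\mb E$ gives $\mb T^\ell\to\mb 0$, so $\rho(\mb Q)<1$.
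\end{proof}

Inequality (\ref{share}) also gives a quantitative form of Theorem 14 of \citet{Du}.

\begin{theorem}\label{thm:loop}
If the factor graph has at most one loop, then $\rho(\mb Q)\le\sqrt c<1$.
\end{theorem}

\begin{proof}
As in \citet{Du}, conjugate $\mb Q$ by the block diagonal matrix with blocks $[\mb J^\ast_{j\to f_n}]^{1/2}$. In the resulting matrix $\widetilde{\mb Q}$, the block (\ref{Q}) becomes
\[
\Big(\big[\mb J^\ast_{j\to f_n}\big]^{-1/2}\mb A_{k,j}^T\big[\mb M^\ast_{k,j}\big]^{-1/2}\Big)
\Big(\big[\mb M^\ast_{k,j}\big]^{-1/2}\mb A_{k,z}\big[\mb J^\ast_{z\to f_k}\big]^{-1/2}\Big).
\]
The first factor has norm at most $1$, because $\mb A_{k,j}^T[\mb M^\ast_{k,j}]^{-1}\mb A_{k,j}=\mb J^\ast_{f_k\to j}\preceq\mb J^\ast_{j\to f_n}$. The second has norm at most $\sqrt c$, because $\mb A_{k,z}[\mb J^\ast_{z\to f_k}]^{-1}\mb A_{k,z}^T\preceq\mb S_{k,j}(\mb J^\ast)\preceq c\,\mb M^\ast_{k,j}$.

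Each block of $\widetilde{\mb Q}^\ell$ is a sum of products of $\ell$ such blocks, one product for each non-backtracking walk $f_n,j,f_k,z,\ldots$ with $2\ell+1$ edges and prescribed first and last edges. There are at most three such walks. Indeed, a walk that uses no edge of the loop is the unique path between its ends in a forest. Any other walk follows the unique path to the loop, runs around it in one of two directions, and leaves by the unique path to its end; its direction and length determine it. Thus $\|\widetilde{\mb Q}^\ell\|=O(c^{\ell/2})$, which proves the claim.
\end{proof}

\subsection{Convergence of Belief Covariances and Mean Vectors}\label{sec:belief}

Let $\mb P_i^\ast\succ\mb 0$ be the covariance in (\ref{belief}) evaluated at $\mb J^\ast$.

\begin{corollary}\label{cor:cov}
For every $\mb J^{(0)}\succeq\mb 0$ and $\ell\ge1$, we have $\|\mb P_i^{(\ell)}-\mb P_i^\ast\|\le c^\ell\|\mb W_i\|$.
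\end{corollary}

\begin{proof}
By (\ref{two}), $[\mb P_i^{(\ell)}]^{-1}\succeq(1-c^\ell)[\mb P_i^\ast]^{-1}$. By (\ref{inv}), $\mb P_i^{(\ell)}-\mb P_i^\ast\preceq c^\ell\mb P_i^{(\ell)}\preceq c^\ell\mb W_i$. The same argument applies with the two covariances exchanged.
\end{proof}

The exactness of the means at a fixed point goes back to \citet{WF}. We include a direct verification for the present model.

\begin{proposition}\label{prop:exact}
If $\mb h^\ast=\mb g+\mb T\mb h^\ast$, then $\bm\mu_i^\ast=\mb P_i^\ast\sum_{f_n\in\B(i)}\mb h^\ast_{f_n\to i}$ equals $\widehat{\mb x}_i$ for every $i$.
\end{proposition}

\begin{proof}
Put $\mb v^\ast=\mb D\mb h^\ast$ and fix $n$. With $j$ ranging over $\B(f_n)$, let $\mb C_j=[\mb J^\ast_{j\to f_n}]^{-1}$ and
\[
\mb w=\Big[\mb R_n+\sum_j\mb A_{n,j}\mb C_j\mb A_{n,j}^T\Big]^{-1}\Big(\mb y_n-\sum_j\mb A_{n,j}\mb v^\ast_{j\to f_n}\Big),
\qquad
\mb u_j=\mb v^\ast_{j\to f_n}+\mb C_j\mb A_{n,j}^T\mb w .
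\]
Rearranging gives, for $i\in\B(f_n)$,
\[
\mb R_n\mb w=\mb y_n-\sum_j\mb A_{n,j}\mb u_j,
\qquad
\mb M^\ast_{n,i}\mb w=\mb y_n-\sum_{j\ne i}\mb A_{n,j}\mb v^\ast_{j\to f_n}-\mb A_{n,i}\mb u_i .
\]
The second identity yields $\mb A_{n,i}^T\mb w=\mb h^\ast_{f_n\to i}-\mb J^\ast_{f_n\to i}\mb u_i$. The definition of $\mb u_i$ yields $\mb A_{n,i}^T\mb w=\mb J^\ast_{i\to f_n}(\mb u_i-\mb v^\ast_{i\to f_n})$. Equating these and using (\ref{Jv}) and (\ref{v}), we find $\mb u_i=\bm\mu_i^\ast$. Therefore
\[
\mb A_{n,i}^T\mb R_n^{-1}\Big(\mb y_n-\sum_j\mb A_{n,j}\bm\mu_j^\ast\Big)=\mb h^\ast_{f_n\to i}-\mb J^\ast_{f_n\to i}\bm\mu_i^\ast .
\]
Summing over $f_n\in\B(i)$ gives $\mb A^T\mb R^{-1}(\mb y-\mb A\bm\mu^\ast)=\mb W^{-1}\bm\mu^\ast$, whose solution is (\ref{central}).
\end{proof}

Combining this with Lemma~\ref{lem:pert}, Theorem~\ref{thm:loop}, and Corollary~\ref{cor:cov} gives the following.

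\begin{corollary}\label{cor:mean}
If $\rho(\mb Q)<1$, and in particular if the factor graph has at most one loop, then $\bm\mu_i^{(\ell)}\to\widehat{\mb x}_i$ for every $i$, every $\mb J^{(0)}\succeq\mb 0$, and all initial means.
\end{corollary}

\begin{remark}
Corollary 17 of \citet{Du} also asserts the converse. The condition $\rho(\mb Q)<1$ is necessary for the message means, by Theorem~\ref{thm:mean}, but oscillations of the messages can cancel in the sum (\ref{belief}). Appendix A gives a model with $\rho(\mb Q)=1$ whose belief means converge to $\widehat{\mb x}$ from every initialization.
\end{remark}

\section{Relationships with Existing Convergence Proofs}\label{sec:rel}

\subsection{Relationship with Earlier Analyses of Gaussian BP}

The operator $\F$ and the bounds (\ref{LU}) are those of \citet{Du}. They prove that $\F$ is monotone and that $\F(\theta\mb X)\succ\theta\F(\mb X)$ for $\mb X\succ\mb 0$ and $0<\theta<1$. The latter inequality has no stated margin. They then give four separate arguments for existence, uniqueness, convergence, and the rate, and their contraction constant is a supremum over a set that omits a neighborhood of $\mb J^\ast$. Proposition~\ref{prop:key} merges the two properties and keeps the margin, so that (\ref{diam}) replaces all four arguments.

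The closest estimate is Lemma 3 of \citet{Marelli}. It concerns pairwise measurements, under a dominance assumption and with the initialization that corresponds to $\mb J^{(0)}=\mb U$. They first show that the iterates are monotone, then that the limit is p.d., and then that the relative error decays geometrically. Their factor is the best constant in (\ref{share}) at $\mb X=\mb J^\ast$. It can be smaller than our $c$, but it is defined through the limit. Using (\ref{share}) for all $\mb X$ and starting at $t=1$ removes the first two steps and covers every initialization.

\citet[Theorem 6.3]{Cheng} obtain geometric convergence under the assumptions of \citet{Du}, with constants that depend on the initialization. Their analysis differentiates the update at its fixed point and establishes a local contraction there. They also treat the varying coefficients of the mean recursion as a summable perturbation, as Lemma~\ref{lem:pert} does. Theorem~\ref{thm:main} needs neither a derivative nor prior knowledge of the fixed point.

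\subsection{Relationship with General Fixed-Point Methods}

Two general theories offer other routes to Theorem~\ref{thm:main}. The first treats Riccati-type maps as contractions of an invariant metric on the p.d.\ cone \citep{Bougerol,LW,LL}. To apply it, one needs the behavior of the metric under sums, congruences, and inversion, a strict contraction estimate for translations, completeness, and a comparison with norms. Singular initializations lie outside that metric space. The parameter $t$ corresponds to $1-e^{-d}$, where $d$ is the part distance, so here they are covered by the value $t=1$.

The second is the theory of increasing concave operators \citep{YDu}; see \citet{PC} for geometric rates on the nonnegative orthant. There, an inequality like Proposition~\ref{prop:key} is deduced from monotonicity, the concavity bound $\F((1-t)\mb X)\succeq(1-t)\F(\mb X)+t\F(\mb 0)$, and a comparison of $\F(\mb 0)$ with $\F(\mb X)$. This route first requires a proof of the concavity bound for the nested matrix inverses in $\F$. Proposition~\ref{prop:key} reaches the conclusion directly, with two applications of (\ref{inv}).

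\section{Conclusions}\label{sec:conc}

In a distributed linear Gaussian model, the observation noise makes up at least a fraction $1-c$ of each covariance $\mb M^{(\ell)}_{n,i}$, and it is the same in every run of Gaussian BP. Each iteration therefore shrinks the relative gap between two runs by the factor $c$. This one fact proves that the information matrices have a unique positive definite limit and approach it exponentially fast from every p.s.d.\ initialization. The same constant bounds the error of the belief covariances and, on graphs with a single loop, the spectral radius that governs the means.

\appendix
\section*{Appendix A.}

We show that the converse of Corollary~\ref{cor:mean} fails. Take three mutually adjacent agents with $\mb x_i\in\mathbb R^2$ and $\mb W_i=8\mb I$. Let $\mb p_1,\mb p_2,\mb p_3\in\mathbb R^2$ be unit vectors with sum zero, so that $\mb p_n^T\mb p_k=-\frac12$ for $k\ne n$ and $\sum_n\mb p_n\mb p_n^T=\frac32\mb I$. Agent $n$ observes the three differences $\mb p_n^T(\mb x_a-\mb x_b)$, $a<b$, each with noise variance $1$. It also observes $\mb x_1,\mb x_2,\mb x_3$, each with noise covariance $8\mb I$. All noises are independent. The direct observations give every $\mb A_{n,i}$, and also $\mb A$, full column rank.

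We claim that $\mb J^\ast_{f_n\to i}=\mb p_n\mb p_n^T+\frac18\mb I$. With these values, (\ref{Jv}) gives $\mb J_{j\to f_n}=\frac{15}8\mb I-\mb p_n\mb p_n^T$. Neither $\F$ nor $\mb T$ depends on $\mb y$, so we compute the next message from $f_n$ to $i$ with $\mb y=\mb 0$. Write
\[
\xi_a=\mb p_n^T\mb x_a,\qquad \beta_j=\mb p_n^T\sum_{k\ne n}\mb h_{f_k\to j}.
\]
For $j\neq i$, the component of $\mb x_j$ orthogonal to $\mb p_n$ decouples. The rest of the integrand is $\exp(-q/2)$, where
\[
q=\tfrac18\|\mb x_i\|^2+\sum_{a<b}(\xi_a-\xi_b)^2+\sum_{j\ne i}\big(\xi_j^2-2\beta_j\xi_j\big).
\]
The quadratic part in the two variables $\xi_j$, $j\ne i$, has matrix $\left[\begin{smallmatrix}3&-1\\-1&3\end{smallmatrix}\right]$, which maps $(1,1)^T$ to $(2,2)^T$. Integrating them out replaces $q$ by $\frac18\|\mb x_i\|^2+\xi_i^2-\xi_i\sum_{j\ne i}\beta_j$, up to a constant. The claimed matrices thus form a fixed point, which is $\mb J^\ast$ by Theorem~\ref{thm:main}. The linear term shows that
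\[
(\mb T\mb h)_{f_n\to i}=\tfrac12\,\mb p_n\mb p_n^T\sum_{j\ne i}\sum_{k\ne n}\mb h_{f_k\to j}.
\]

The range of $\mb T$ lies in the subspace of vectors with $\mb h_{f_n\to i}=\gamma_{n,i}\mb p_n$. In the coordinates $\gamma_{n,i}$, the map $\mb T$ acts on this subspace as the symmetric matrix $-\frac14\mb K\otimes\mb K$, where $\mb K$ is the $3\times3$ matrix with zero diagonal and all other entries $1$. The eigenvalues of $\mb K$ are $2,-1,-1$. Those of $-\frac14\mb K\otimes\mb K$ are therefore $-1$, $\frac12$, and $-\frac14$, and the eigenvalue $-1$ belongs only to constant $\gamma$. Hence $\rho(\mb Q)=\rho(\mb T)=1$, the powers of $\mb T$ are bounded, and $\mb I-\mb T$ is invertible.

Define $(\mb Z\mb h)_i=\sum_n\mb h_{f_n\to i}$. Since $\sum_n\mb p_n=\mb 0$, the matrix $\mb Z$ annihilates the eigenvector for $-1$, so $\mb Z\mb T^\ell\to\mb 0$. Lemma~\ref{lem:pert}, Corollary~\ref{cor:cov}, and Proposition~\ref{prop:exact} now give $\bm\mu_i^{(\ell)}\to\widehat{\mb x}_i$ for all observations and all initializations, although $\rho(\mb Q)=1$.

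\end{document}
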